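# How Much Momentum Does Acceleration Need under Heavy-Tailed Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares problems with condition number $\kappa$, stochastic gradient descent (SGD) with one momentum buffer can reach the accelerated complexity $\sqrt\kappa$, provided that the features have bounded kurtosis. We determine what happens when the features have only $2p$ moments, $1<p<2$. We consider all linear methods with constant coefficients and $m$ momentum buffers, and we measure their almost sure rate of convergence. At a batch size that does not grow with $\kappa$, the optimal worst-case complexity is of order
$$\kappa^{1/(2-\chi^m)},\qquad \chi=(2-p)/p .$$
Thus no fixed number of buffers gives full acceleration, while $(1+o(1))\log\log\kappa/\log(1/\chi)$ buffers are necessary and sufficient for it. The optimal methods use no clipping. We also obtain the exact dependence on the batch size, both for the optimal methods and for heavy ball and Nesterov momentum. Our lower bounds concern the trajectories themselves, so they are not an artifact of infinite moments.

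## 1 Introduction

A basic problem in stochastic optimization is to minimize the least squares risk
$$\min_{\theta\in\mathbb R^d}\ \tfrac12\,\mathbb E\big[(\langle x,\theta\rangle-y)^2\big],\qquad y=\langle x,\theta_*\rangle,$$
from a stream of independent samples. At iteration $k$, a batch of $B$ fresh samples yields the stochastic gradient
$$g_k=\widehat H_k(\theta_k-\theta_*),\qquad \widehat H_k=\frac1B\sum_{i=1}^Bx_{k,i}x_{k,i}^\top .$$
Suppose that $H=\mathbb E[xx^\top]$ has its spectrum in $[\mu,L]$, and let $\kappa=L/\mu$. With exact gradients, momentum reduces the number of iterations from order $\kappa$ to order $\sqrt\kappa$.

With stochastic gradients, the problem has been studied extensively under fourth-moment conditions on $x$. Kidambi et al. (2018) showed that heavy ball momentum can fail to improve on SGD in mean square. Lee et al. (2022), Bollapragada et al. (2025) and Wang et al. (2026) studied how its benefit returns at large batch sizes. Jain et al. (2018) obtained the $\sqrt\kappa$ dependence with a three-parameter method that stores a single buffer; see also Vaswani et al. (2019) and Liu and Belkin (2020).

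There are two reasons to look beyond fourth moments and mean-square analysis.

1. The statistical problem does not require fourth moments. With $2+\varepsilon$ moments, $O(d)$ samples already bound the empirical covariance from below (Srivastava and Vershynin, 2013).
2. Multiplicative noise makes the iterates heavy-tailed (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). A method can diverge in mean square and still converge on almost every run. Hence a mean-square lower bound does not rule out acceleration.

Much of the theory for infinite-variance gradients treats noise with a uniformly bounded $p$-th moment and proves sublinear rates (Sadiev et al., 2023; see also Liu, 2026). Wu (2026) studies moment contraction for the stochastic Nesterov iteration. To our knowledge, it has remained open whether the accelerated linear rate survives infinite kurtosis at a batch size independent of $\kappa$.

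We answer this question for the family
$$\theta_{k+1}=\theta_k-\eta g_k-\sum_{i=1}^mc_iv_k^i,\qquad v_{k+1}^i=\sum_{j=1}^mM_{ij}v_k^j+d_i\,g_k,\qquad v_0^i=0,\tag{1}$$
where $\eta,c_i,d_i,M_{ij}$ are arbitrary real numbers. We call (1) an *$m$-buffer method*. The case $m=0$ is SGD. The case $m=1$ covers heavy ball, Nesterov momentum and the recursion of Jain et al. (2018). Optimizers with several buffers have been proposed by Lucas et al. (2019) and Pagliardini et al. (2025). The closest theory for this family is due to Yarotsky and Velikanov (2025) and Yarotsky (2025), who analyze it in mean square on power-law spectra, using generating functions and rational approximation.

We make the following contributions.

- We determine the optimal almost sure complexity of $m$-buffer methods, as a function of $\kappa$ and of the batch size, up to factors depending only on $p$ and $m$ (Theorem 1).
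- We show that $\sqrt\kappa$ is attainable for every $p>1$, and we find the number of buffers it requires, including the leading constant (Corollary 2).
- We determine the optimal almost sure complexities of heavy ball and Nesterov momentum, and hence their critical batch sizes (Theorem 3).
- We give a sufficient condition and a nearly matching necessary condition for almost sure convergence. Both involve only the impulse response of the noiseless method (Propositions 4 and 5).

## 2 Technical Background and Notations

**Constants and norms.** We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_H=\|H^{1/2}w\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p$, and $C_p$ denotes such a constant.

**Transfer functions.** Unrolling (1) gives $\theta_k=\theta_0-\sum_{j<k}G_{k-j}\,g_j$, where
$$G(z):=\sum_{\tau\ge1}G_\tau z^{-\tau}=\frac{\eta+\sum_{i,j}c_i\,[(zI-M)^{-1}]_{ij}\,d_j}{z-1}.$$
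This is a real rational function of degree at most $m+1$ that vanishes at infinity. Conversely, every such function with a pole at $1$ comes from an $m$-buffer method, by the companion-form realization of $(z-1)G(z)$. This way of describing first-order methods is standard (Lessard et al., 2016).

**Impulse responses.** For $\lambda>0$, define $T_\lambda$ and $S_\lambda$ by
$$\widehat T_\lambda(z)=\sum_{\tau\ge1}T_\lambda(\tau)z^{-\tau}=\frac{\lambda G(z)}{1+\lambda G(z)},\qquad S_\lambda(k)=1-\sum_{\tau=1}^kT_\lambda(\tau).$$
The matrices $T_H(\tau)$ and $S_H(k)$ are obtained by applying these functions to the eigenvalues of $H$. Let $w_k=\theta_k-\theta_*$. Writing $g_j=Hw_j+(\widehat H_j-H)w_j$ and solving for the generating series of $(w_k)$ gives
$$w_k=S_H(k)w_0-\sum_{j<k}T_H(k-j)\,H^{-1}(\widehat H_j-H)w_j.\tag{2}$$
This identity is algebraic, so it holds with any positive definite matrix in place of $H$.

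## 3 Assumptions and the Optimal Rate

Fix $p\in(1,2]$, $\sigma>0$ and $0<\mu\le L$. We consider all feature distributions, in all dimensions, that satisfy two conditions.

**Condition H1.** $\mu I\preceq H\preceq LI$.

**Condition H2.** For every $w\in\mathbb R^d$, $\ \mathbb E\|H^{-1/2}(xx^\top-H)w\|^p\le\sigma^p\|w\|_H^p$.

For $p=2$, the best value of $\sigma^2+1$ is the statistical condition number of Jain et al. (2018). For $p<2$, Condition H2 allows infinite kurtosis. For example, suppose that $(\mathbb E|\langle x,w\rangle|^{2p})^{1/p}\le C\|w\|_H^2$ for all $w$. Then the Cauchy–Schwarz and Minkowski inequalities give Condition H2 with $\sigma=2C\sqrt d$.

We define the *effective batch size* $b$ and the exponent $\chi$ by
$$b=\frac{B}{\sigma^{p/(p-1)}},\qquad \chi=\frac{2-p}{p}.$$
Throughout, we assume that $b\ge1$. This requirement does not involve $\kappa$, and it allows $B=1$ when $\sigma\le1$.

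A method *has rate* $r\in(0,1]$ if, for every distribution satisfying Conditions H1 and H2 and every $\theta_0$,
$$\limsup_{k\to\infty}\|\theta_k-\theta_*\|^{1/k}\le1-r\qquad\text{almost surely.}$$
Its coefficients may depend on $p,\sigma,\mu,L$ and $B$. Let $K_m$ be the infimum of $1/r$ over all $m$-buffer methods.

**Theorem 1.** *Let $p\in(1,2)$ and $m\ge0$, and set*
$$\Lambda_m=\max\Big\{\sqrt\kappa,\ \big(\kappa/b^{\,1-\chi^m}\big)^{1/(2-\chi^m)}\Big\}.$$
*Then*
$$e^{-C_p(m+1)^4}\Lambda_m\ \le\ K_m\ \le\ C_p\Lambda_m .$$
*The upper bound is attained by an explicit method. For some $r\ge1/(C_p\Lambda_m)$, it satisfies*
$$\big(\mathbb E\|\theta_k-\theta_*\|_H^p\big)^{1/p}\le\frac br\,(1-r)^k\,\|\theta_0-\theta_*\|_H\qquad\text{for all }k\ge0.\tag{3}$$

All proofs are in the Appendix. As an example, take features with three moments, so that $p=3/2$, and keep $b$ bounded. The optimal complexities with zero, one, two and three buffers are then of order $\kappa$, $\kappa^{3/5}$, $\kappa^{9/17}$ and $\kappa^{27/53}$.

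The constant in the upper bound does not depend on $m$, so we may let $m$ grow with $\kappa$.

**Corollary 2.** *Fix $p\in(1,2)$ and $b\ge1$. For $\kappa\ge3$, let $m_*(\kappa)=\log\log\kappa/\log(1/\chi)$.*

1. *If $m\ge m_*(\kappa)$, then $K_m\lesssim\sqrt\kappa$.*
2. *If $m=m(\kappa)$ satisfies $K_m\le\sqrt\kappa\,(\log\kappa)^{O(1)}$ as $\kappa\to\infty$, then $m\ge(1-o(1))\,m_*(\kappa)$.*

In particular, take $\sigma\ge1$ and $B=\lceil\sigma^{p/(p-1)}\rceil$. By (3) and Markov's inequality,
$$O\big(\sigma^{p/(p-1)}\sqrt\kappa\,\log(\kappa/(\epsilon\delta))\big)$$
samples reduce the error by a factor $\epsilon$ with probability at least $1-\delta$. The method stores $O(\log\log\kappa)$ vectors.

**Remark.** If the labels are noisy, the difference between two runs that use the same samples still follows the recursion studied here. In that setting, $K_m$ is the optimal time scale on which the initialization is forgotten.

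## 4 Comparison with Heavy Ball and Nesterov Momentum

The two classical methods take $\eta>0$, $\beta\in[0,1)$ and $v_{k+1}=\beta v_k+g_k$. Heavy ball uses $\theta_{k+1}=\theta_k-\eta v_{k+1}$, and Nesterov momentum uses $\theta_{k+1}=\theta_k-\eta(g_k+\beta v_{k+1})$. Let $K_{\rm HB}$ and $K_{\rm N}$ be the infima of $1/r$ over these two families.

**Theorem 3.** *For $p\in(1,2)$,*
$$K_{\rm HB}\asymp\sqrt\kappa+\frac{\kappa}{b^{\,p-1}},\qquad K_{\rm N}\asymp\sqrt\kappa+\frac{\kappa}{b^{\,2(p-1)/(2-p)}} .$$
*The statement for heavy ball also holds for $p=2$.*

The following table compares the orders given by Theorems 1 and 3.

| Method | Complexity at bounded $b$ | Value of $b$ needed for $\sqrt\kappa$ |
|---|---|---|
| Heavy ball | $\kappa$ | $\kappa^{1/(2(p-1))}$ |
| Nesterov | $\kappa$ | $\kappa^{(2-p)/(4(p-1))}$ |
| Best with one buffer | $\kappa^{p/(3p-2)}$ | $\kappa^{(2-p)/(4(p-1))}$ |
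| Best with $m\ge1$ buffers, $m$ fixed | $\kappa^{1/(2-\chi^m)}$ | $\kappa^{\chi^m/(2(1-\chi^m))}$ |
| Best with $\lceil m_*(\kappa)\rceil$ buffers | $\sqrt\kappa$ | $1$ |

**Remark.** At $p=2$ and bounded $b$, Theorem 3 shows that heavy ball does not improve on SGD even almost surely. This complements the mean-square result of Kidambi et al. (2018). Their hard distribution is fixed in advance, whereas ours may depend on the hyperparameters.

## 5 Impulse-Response Analysis

Both theorems follow from two criteria, valid for $p\in(1,2]$, which reduce the stochastic problem to a deterministic one.

**Proposition 4.** *Suppose that $G$ has a pole at $1$, and let $\rho\in(0,1)$. Assume that for every $H$ satisfying Condition H1 and every vector $y$,*
$$\sum_{\tau\ge1}\rho^{-p\tau}\|T_H(\tau)y\|^p\le\frac{b^{p-1}}{72}\|y\|^p.\tag{4}$$
*Then the method has rate $r=1-\rho$ and satisfies (3).*

**Proposition 5.** *Suppose that an $m$-buffer method has a positive rate. Then, for all $\lambda\in[\mu,L/2]$ and $\tau\ge1$,*
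$$|T_\lambda(\tau)|\le e^{310(m+1)^3}\,b^{1-1/p}\,\tau^{-1/p}.\tag{5}$$
*Consequently, for all $|z|>1$,*
$$|\widehat T_\lambda(z)|^2\le e^{C_p(m+1)^3}\,(b/\log|z|)^{1-\chi}.\tag{6}$$

The following informal calculation, for $b=1$, explains the exponent $\chi$. An accelerated method oscillates. Along an eigendirection with frequency $\omega$ and damping $\gamma$, we have $T_\lambda(\tau)\approx\omega e^{-\gamma\tau}\sin\omega\tau$, so both criteria ask for $\gamma\gtrsim\omega^p$.

One buffer supplies a damping $\gamma\approx a+\omega^2/a'$ on a band of frequencies $a\le\omega\le a'$. For $p=2$, this band can be arbitrarily wide. For $p<2$, the frequency $\omega=\sqrt{aa'}$ forces $a'\lesssim a^\chi$. Starting from the lowest frequency $r$, a method with $m$ buffers can therefore cover frequencies only up to $r^{\chi^m}$.

## 6 Conclusion

We have found the optimal almost sure rate of linear momentum methods on least squares problems with heavy-tailed features. Under bounded kurtosis, one buffer is enough for the $\sqrt\kappa$ dependence. With fewer moments, each additional buffer improves the exponent of $\kappa$, and order $\log\log\kappa$ buffers restore full acceleration.

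**Limitations and future work.** The lower bounds are worst-case statements about linear methods with constant coefficients. They do not cover schedules, clipping or preconditioning. Our upper bounds depend on the spectrum only through $\kappa$, whereas the bound of Jain et al. (2018) for $p=2$ also benefits from spectral decay. We have not studied the error floor under label noise, or losses that are not quadratic.

## References

- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. *IMA J. Numer. Anal.*, 2025.
- T. Dang, M. Barsbey, A K M R. Sonet, M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. Algorithmic stability of stochastic gradient descent with momentum under heavy-tailed noise. arXiv:2502.00885, 2025.
- M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
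- M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 1983.
- L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.
- K. Lee, A. Cheng, E. Paquette, and C. Paquette. Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. *NeurIPS*, 2022.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
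- C. Liu and M. Belkin. Accelerating SGD with momentum for over-parameterized learning. *ICLR*, 2020.
- Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
- J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.
- K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.*, 1962.
- M. Pagliardini, P. Ablin, and D. Grangier. The AdEMAMix optimizer: better, faster, older. *ICLR*, 2025.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*, 2023.
- N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
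- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
- W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.
- D. Yarotsky. Corner gradient descent. arXiv preprint, 2025.
- D. Yarotsky and M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. *ICLR*, 2025.

# Appendix

The proofs are arranged by section.

- Appendix A proves Theorem 1 and Corollary 2.
- Appendix B proves Theorem 3.
- Appendix C proves Propositions 4 and 5. From the earlier appendices it uses only Section A.1.

## A Proofs of the Results in Section 3

### A.1 Notations and a preliminary fact

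Suppose that an $m$-buffer method has rate $r$. Write $G=N/D$ in lowest terms, with $D$ monic of degree $n\le m+1$ and $\deg N<n$. Set $P_\lambda=D+\lambda N$, so that $\widehat T_\lambda=\lambda N/P_\lambda$ is also in lowest terms.

For $\lambda\in[\mu,L]$, the scalar distribution $x^2\equiv\lambda$ satisfies Conditions H1 and H2, and it gives $w_k=S_\lambda(k)w_0$. Hence $\limsup_\tau|T_\lambda(\tau)|^{1/\tau}\le1-r$ and $\sum_\tau T_\lambda(\tau)=1$. It follows that
$$D(1)=0,\qquad\text{and all roots of }P_\lambda\text{ lie in }\{|z|\le1-r\}\text{ for every }\lambda\in[\mu,L].\tag{7}$$

### A.2 Proof of the upper bound in Theorem 1

Let $c_0>0$ be a small constant that depends only on $p$.

**Step 1: SGD.** Take $\eta=c_0/L$ and $\rho=e^{-\eta\mu/2}$. Then $T_\lambda(\tau)=\eta\lambda(1-\eta\lambda)^{\tau-1}$, and
$$\rho^{-\tau}T_\lambda(\tau)\lesssim\eta\lambda\, e^{-\eta\lambda\tau/2}\lesssim\min\{c_0,1/\tau\}.$$
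The left side of (4) is therefore $\lesssim c_0^{p-1}\|y\|^p$. For small $c_0$, Proposition 4 gives a rate $r\asymp1/\kappa$. This settles the case $m=0$, and it also holds for $p=2$.

**Step 2: choice of frequencies.** Let $m\ge1$, and define
$$c_1=\prod_{i\ge1}(c_016^{-i})^{\chi^{i-1}}>0,\qquad a_0=\frac{c_0c_1}{2\Lambda_m},\qquad a_m=\frac{2\kappa a_0^2}{c_0}.$$
If $a_m<a_0$, then $\kappa<\Lambda_m/c_1$ and Step 1 suffices. So assume that $a_0\le a_m$. Since $\Lambda_m^2\ge\kappa$, we have $a_m\le1/2$.

Set $A_0=a_0$ and
$$A_{j+1}=c_0\,16^{\,j-m}\,b^{1-\chi}A_j^\chi,\qquad 0\le j<m.\tag{8}$$
Iterating (8) gives $A_m\ge c_1b^{1-\chi^m}a_0^{\chi^m}$. The definition of $\Lambda_m$ gives $\kappa a_0^{2-\chi^m}\le\frac12c_0c_1b^{1-\chi^m}$. Together these yield $a_m\le A_m$.

For $0<j<m$, let $a_j=\min\{A_j,a_m\}$ and $\phi_j=2^{j-m}$. Note that $\sum_j\phi_j\le1$.

**Step 3: the method.** We use a cascade of lead compensators, in the sense of classical control design:
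$$W(s)=\frac{(1-s)(1+s/a_m)}{s(s+a_0)}\prod_{j=1}^{m-1}\frac{1+s/a_j}{1+s/((1+\phi_j)a_j)}.$$
Since $W(0+)=\infty$ and $W(1)=0$, there is $s_*\in(0,1)$ with $a_0^2W(s_*)=1$. It satisfies $s_*(s_*+a_0)\ge a_0^2(1-s_*)$, and hence $s_*\ge a_0/2$. Put $\rho=(1-s_*)/(1+s_*)$, so that $1-\rho\ge a_0/2\gtrsim1/\Lambda_m$. Define $G$ by
$$\frac1{G(z)}=\frac\mu2\left(\frac1{a_0^2\,W(s)}-1\right),\qquad s=\frac{z-\rho}{z+\rho}.$$
The points $z=1$ and $z=\infty$ correspond to $s=s_*$ and $s=1$. Thus $G$ has a pole at $1$, vanishes at infinity, and has degree at most $m+1$. It therefore defines an $m$-buffer method.

For $\lambda\in[\mu,L]$, let $\omega^2=a_0^2(2\lambda-\mu)/\mu$, which lies in $[a_0^2,c_0a_m]$. With $\zeta=z/\rho$, we have $s=(\zeta-1)/(\zeta+1)$ and
$$\widehat T_\lambda(z)=\frac{\lambda}{\lambda-\mu/2}\cdot\frac{\omega^2W(s)}{1+\omega^2W(s)}.$$
Let $t_\omega(\tau)$ be the coefficient of $\zeta^{-\tau}$ in the second factor. Then $\rho^{-\tau}|T_\lambda(\tau)|\le2|t_\omega(\tau)|$.

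**Step 4: verification of (4).** Define $\Omega=\max\{\omega,\omega^2/a_m\}$, which lies in $[a_0,\sqrt{c_0}]$, and
$$\psi_0(\xi)=\min\Big\{1,\frac{a_0}\xi\Big\}+\sum_{j=1}^{m-1}\phi_j\min\Big\{\frac\xi{a_j},\frac{a_j}\xi\Big\}+\min\Big\{1,\frac\xi{a_m}\Big\}\le3.$$
Multiplying $\xi$ by $t\ge1$ changes $\psi_0(\xi)$ by a factor of at most $t$.

Let $\Omega_k=2^ka_0$ for those $k\ge0$ with $\Omega_k\le\sqrt{c_0}$, and put $Q_k=3/\psi_0(\Omega_k)$. Decompose $y=\sum_ky_k$, where $y_k$ lies in the eigenspaces of $H$ for which $\Omega\in[\Omega_k,2\Omega_k)$. With $\Theta_k=Q_k/\Omega_k$, Lemma 6 below gives
$$\sum_{\tau\ge1}(1+\tau^2/\Theta_k^2)\,\rho^{-2\tau}\|T_H(\tau)y_k\|^2\lesssim\Omega_kQ_k\|y\|^2 .$$
Moreover, $\sum_{\tau\ge1}(1+\tau^2/\Theta_k^2)^{-p/(2-p)}\le\pi\Theta_k/2$. Hölder's inequality then yields
$$\sum_{\tau\ge1}\rho^{-p\tau}\|T_H(\tau)y_k\|^p\lesssim(\Omega_kQ_k)^{p/2}\,\Theta_k^{1-p/2}\|y\|^p=\Omega_k^{p-1}Q_k\|y\|^p.$$
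The vectors $T_H(\tau)y_k$ are orthogonal and $p\le2$, so $\|T_H(\tau)y\|^p\le\sum_k\|T_H(\tau)y_k\|^p$. It remains to bound $\sum_k\Omega_k^{p-1}/\psi_0(\Omega_k)$.

If $\Omega_k\ge a_m$, then $\psi_0(\Omega_k)\ge1$. These terms contribute $\lesssim c_0^{(p-1)/2}$.

Otherwise, let $j<m$ be the largest index with $a_j\le\Omega_k$. Then $a_j=A_j$ and $\Omega_k<a_{j+1}\le A_{j+1}$, so that
$$\psi_0(\Omega_k)\ge2^{j-m}\big(A_j/\Omega_k+\Omega_k/A_{j+1}\big).$$
For a given $j$, we sum two geometric series that meet at $\sqrt{A_jA_{j+1}}$ and then apply (8). The contribution is at most
$$2^{m-j}\sum_k\min\Big\{\frac{\Omega_k^p}{A_j},\,A_{j+1}\Omega_k^{p-2}\Big\}\lesssim2^{m-j}\big(A_{j+1}/A_j^{\chi}\big)^{p/2}\le2^{j-m}c_0^{p/2}b^{p-1}.$$
Summing over $j$, the left side of (4) is $\lesssim c_0^{(p-1)/2}b^{p-1}\|y\|^p$, uniformly in $m$. For small $c_0$, Proposition 4 completes the proof. ∎

### A.3 Proof of the lower bound in Theorem 1

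Consider a method with rate $r$, and let $F(y)=D(1+y)/N(1+y)$. Then $\widehat T_\lambda(1+y)=\lambda/(\lambda+F(y))$. By (7), $F(0)=0$ and
$$F(y)\notin[-L,-\mu]\qquad\text{whenever }|1+y|>1-r.\tag{9}$$

**Step 1: a piecewise linear approximation.** Write $F(y)=c\prod_i(y-y_i)/\prod_j(y-y_j')$. Following Bode (1945), we approximate $\log|F|$ on the circle $|y|=e^u$ by
$$\Phi(u)=\log|c|+\sum_i\max\{u,\log|y_i|\}-\sum_j\max\{u,\log|y_j'|\}.$$
The finite values among $\log|y_i|$ and $\log|y_j'|$ are called *breakpoints*. There are at most $2n$ of them, and they divide the line into *gaps*. On each gap, $\Phi$ has an integer slope $k\le n$, equal to the number of zeros minus the number of poles inside the circle. Also, $\Phi(\pm\infty)=\pm\infty$.

Call $u$ *regular* if its distance $\Delta$ to the breakpoints is at least $\log(400n)$. For such $u$ and $|y|=e^u$, we factor the dominant term out of each $y-y_i$ and $y-y_j'$. This gives
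$$F(y)=c'y^ke^{E(y)},\qquad |c'|e^{ku}=e^{\Phi(u)},\qquad |E(y)|\le4ne^{-\Delta}\le0.01.\tag{10}$$
The constant $c'$ depends only on the gap. It is real because the zeros and poles are closed under conjugation.

Call $u$ *active* if $\log\mu+1\le\Phi(u)\le\log L-2$. The function $\Phi$ must cross this range, and the irregular points have measure at most $4n\log(400n)$. Therefore
$$\log\kappa\le3+4n^2\log(400n)+\int_{\text{regular, active}}\max\{\Phi'(u),0\}\,du.\tag{11}$$

**Step 2: the possible slopes.** Let $u$ be regular and active, with slope $k\ge1$. By (10), $|F|\in[\mu,L]$ on the circle $|y|=e^u$. We use (9) three times.

- The image of the circle winds around the origin, so it meets $[-L,-\mu]$. If $e^u<r$ or $e^u>2$, the whole circle lies in $\{|1+y|>1-r\}$. Hence $r\le e^u\le2$.
- On the half-circle $\operatorname{Re}y\ge0$ we have $|1+y|>1$, and the argument of $F$ increases by at least $k\pi-0.02$. Hence $k\le2$.
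- If $c'<0$, then $F(e^u)\in[-L,-\mu]$. Hence $c'>0$.

Let $X$ be the set of regular active points of slope $2$, and let $|X|$ be its length. Then $|X|\le\log(2/r)$, and the integral in (11) is at most $\log(2/r)+|X|$.

Two distinct gaps of slope $2$ enclose different numbers of zeros, and these numbers lie in $\{2,\dots,n\}$. Thus $X$ is a union of at most $n-1\le m$ compact intervals, one for each such gap.

**Step 3: the length of one interval.** Let $[\log a,\log a']$ be one of these intervals, and put $t=\sqrt{a/a'}$. Choose $y$ with $|y|=\sqrt{aa'}$ and $\operatorname{Re}y=a$. Let $\lambda=c'aa'$, which lies in $[\mu,L/2]$ because the midpoint of the interval is active.

We have $\big|1+y^2/|y|^2\big|=2t$, and (10) gives $|E(y)|\le0.01t$. Hence $|1+F(y)/\lambda|\le3t$, that is, $|\widehat T_\lambda(1+y)|\ge1/(3t)$. Since $a\le2$, we also have $\log|1+y|\ge\log(1+a)\ge a/2$. Now (6) gives
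$$\log(a'/a)\le(1-\chi)\log(2b/a)+C',\qquad C'=C_p(m+1)^3.\tag{12}$$

**Step 4: the total length.** Order the intervals from left to right. Let $Y_i$ be $\log(2b/r)$ minus the total length of the first $i$ of them. All intervals lie to the right of $\log r$, so the left endpoint of interval $i+1$ satisfies $\log(2b/a)\le Y_i$. By (12), $Y_{i+1}\ge\chi Y_i-C'$. It follows that
$$|X|\le(1-\chi^m)\log(2b/r)+mC'.$$
Inserting both bounds on $|X|$ into (11), we obtain
$$\kappa\le e^{C_p(m+1)^4}\min\big\{(2/r)^2,\ (2/r)^{2-\chi^m}b^{1-\chi^m}\big\}.$$
Solving for $1/r$ proves the lower bound. ∎

### A.4 A technical lemma

**Lemma 6.** *In the setting of Section A.2, let $c_0$ be smaller than a suitable absolute constant, and let $Q=3/\psi_0(\Omega)\ge1$. Then, with absolute implied constants,*
$$\sum_\tau t_\omega(\tau)^2\lesssim\Omega Q,\qquad\sum_\tau\tau^2t_\omega(\tau)^2\lesssim Q^3/\Omega.$$

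**Proof.** Write $V=\omega^2W$ and $\hat t=V/(1+V)$. The point $\zeta=e^{i\vartheta}$ corresponds to $s=i\xi$ with $\xi=\tan(\vartheta/2)$. By symmetry we only consider $\xi>0$.

*Phase.* We have $V(i\xi)=-|V(i\xi)|e^{i\psi(\xi)}$, where
$$\psi(\xi)=\arctan\frac{a_0}\xi+\sum_{j=1}^{m-1}\int_{a_j}^{(1+\phi_j)a_j}\frac{\xi\,dv}{\xi^2+v^2}+\int_{a_m}^1\frac{\xi\,dv}{\xi^2+v^2}.$$
Because $a_0\le a_m$, the first and last terms add up to at most $\pi/2$. The $j$-th middle term is at most $\phi_j/2$. So $0<\psi\le(\pi+1)/2$.

For $\xi\le1/4$, each term of $\psi$ is at least a constant times the corresponding term of $\psi_0$. For the last term, this follows by restricting the integral to $[v_0,2v_0]$ with $v_0=\max\{a_m,\xi\}$. Thus
$$\sin\psi(\xi)\gtrsim\psi_0(\xi)\qquad\text{for }\xi\le1/4.\tag{13}$$

*Poles.* The poles of $\hat t$ are roots of
$$s(s+a_0)\prod_j\Big(1+\frac s{(1+\phi_j)a_j}\Big)+\omega^2(1-s)\Big(1+\frac s{a_m}\Big)\prod_j\Big(1+\frac s{a_j}\Big).$$
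This polynomial has degree $m+1$ for all $\omega^2\in[0,c_0a_m]$, since $c_0\prod_j(1+\phi_j)\le ec_0<1$. At $\omega=0$, its roots are negative, apart from a simple root at $0$. That root moves to $-\omega^2/a_0+O(\omega^4)$ for small $\omega$.

For $\omega>0$, no root lies on the imaginary axis: the value at $0$ is $\omega^2$, and $V(i\xi)\ne-1$ because $0<\psi<\pi$. By continuity, all roots have negative real part. Hence $\hat t$ is analytic on $|\zeta|\ge1$. By Parseval's identity, it suffices to bound the integrals of $|\hat t|^2$ and $|d\hat t/d\vartheta|^2$ with respect to $d\vartheta=2\,d\xi/(1+\xi^2)$.

*Modulus.* On the imaginary axis, the product in the definition of $W$ has modulus in $[1,e]$. Therefore
$$|V(i\xi)|\asymp\frac{f(\xi)}{\min\{\xi,1\}},\qquad f(\xi)=\frac{\omega^2(1+\xi/a_m)}{\xi+a_0}.$$
The function $f$ is nonincreasing, and $f(\Omega)\asymp\Omega$. So there is an absolute constant $C_0$ such that $|V|\ge2$ for $\xi\le\Omega/C_0$, $|V|\le1/2$ for $\xi\ge C_0\Omega$, and $|V|\asymp1$ in between. Here $c_0$ is taken small enough that $C_0\Omega\le1/4$.

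*Derivative.* A direct computation gives
$$\frac{sV'(s)}{V(s)}=-\frac1{1-s}+\frac{a_0}{s+a_0}-\frac{a_m}{s+a_m}+\sum_j\frac{\phi_ja_js}{(s+a_j)(s+(1+\phi_j)a_j)}.$$
At $s=i\xi$, the $j$-th summand has modulus at most $\phi_j\min\{1/2,1/\xi\}$. The whole expression thus has modulus at most $4\min\{1,1/\xi\}$. For $\xi\le1/4$, its real part is at most $-\frac{16}{17}+\frac12$. Consequently,
$$\Big|\frac{d\hat t}{d\vartheta}\Big|\le\frac4{\min\{\xi,1\}}\cdot\frac{|V|}{|1+V|^2},\qquad\text{and}\qquad\frac{d\log|V|}{d\log\xi}\le-\frac14\ \text{ for }\xi\le\frac14.\tag{14}$$

*Integration.* For $\xi\le\Omega/C_0$, we get $|\hat t|\le2$ and $|d\hat t/d\vartheta|\lesssim1/\Omega$. For $\xi\ge C_0\Omega$, we get $|\hat t|\lesssim\Omega/\min\{\xi,1\}$ and $|d\hat t/d\vartheta|\lesssim\Omega/\min\{\xi,1\}^2$. These two regions contribute $\lesssim\Omega$ to the first integral and $\lesssim1/\Omega$ to the second.

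In the remaining region we change variables to $v=\log|V|$. By (14), $|d\xi|\lesssim\Omega\,|dv|$. By (13),
$$|1+V|\ge\max\big\{\big|1-|V|\big|,\ \sin\psi\big\}\gtrsim|v|+1/Q.$$
Up to constants, the two contributions are at most
$$\Omega\int_{\mathbb R}\frac{dv}{(|v|+1/Q)^2}\asymp\Omega Q\qquad\text{and}\qquad\frac1\Omega\int_{\mathbb R}\frac{dv}{(|v|+1/Q)^4}\asymp\frac{Q^3}\Omega .\qquad∎$$

### A.5 Proof of Corollary 2

We use the bounds
$$\frac{\chi^m}4\le\frac1{2-\chi^m}-\frac12\le\frac{\chi^m}2.$$
If $m\ge m_*$, then $\chi^m\log\kappa\le1$, so $\Lambda_m\le\sqrt{e\kappa}$. This proves the first claim.

For the second claim, we may assume that $m\le m_*$. The lower bound in Theorem 1 gives
$$\tfrac14\chi^m\log\kappa\le\log b+C_p(m+1)^4+O(\log\log\kappa)=O\big((\log\log\kappa)^4\big).$$
Taking logarithms yields $m\log(1/\chi)\ge\log\log\kappa-O(\log\log\log\kappa)$. ∎

## B Proof of the Result in Section 4

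For heavy ball, let $\beta'=0$ and $\nu=p-1$. For Nesterov momentum, let $\beta'=\beta$ and $\nu=2(p-1)/(2-p)$. In both cases,
$$G(z)=\frac{\eta\,(z+\beta'(z-1))}{(z-1)(z-\beta)}.$$
Put $\varepsilon=1-\beta$, $t=\eta\lambda$ and $\gamma=\varepsilon+\beta't$. The denominator of $\widehat T_\lambda$ is
$$(z-z_1)(z-z_2)=(z-1)^2+(\gamma+t)(z-1)+t,\qquad z_1z_2=1-\gamma.$$
A cancellation in $G$ occurs only for $\beta=0$, and then at the root $0$. So (7) applies to both roots.

If $\varepsilon^2\le t\le1/16$, then $\gamma+t\le\frac32\sqrt t$. The roots are then complex conjugates, and we label them so that
$$\operatorname{Im}z_1\ge\sqrt t/2.\tag{15}$$

**Upper bounds.** Take $\eta=1/(16L)$ and $\varepsilon=\max\{\kappa^{-1/2},C_pb^{-\nu}\}$ with a large constant $C_p$. If this number exceeds $1/8$, the claimed bound is of order $\kappa$. In that case we use $\beta=0$ and Step 1 of Section A.2 instead.

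Otherwise, we have
$$T_\lambda(\tau)=t\big[(1+\beta')Y(\tau)-\beta'Y(\tau-1)\big],\qquad Y(\tau)=\sum_{j=0}^{\tau-1}z_1^{\tau-1-j}z_2^j.$$
For $t\ge\varepsilon^2$, (15) gives $|T_\lambda(\tau)|\lesssim\sqrt t\,e^{-\gamma\tau/2}$.

For $t<\varepsilon^2$, the numbers $1-z_1$ and $1-z_2$ have product $t$ and sum in $[\varepsilon,2\varepsilon]$. Whether the roots are real or complex, they can be ordered so that $|z_1|\le e^{-t/(4\varepsilon)}$ and $|z_2|\le e^{-\varepsilon/2}$. Hence $|T_\lambda(\tau)|\lesssim(t/\varepsilon)e^{-\tau t/(4\varepsilon)}$.

With $\rho=e^{-\eta\mu/(8\varepsilon)}$, the two cases give
$$\rho^{-\tau}|T_\lambda(\tau)|\lesssim\sqrt t\,e^{-\gamma\tau/4}+\min\{\varepsilon,1/\tau\}.$$
The first term is at most $e^{-\varepsilon\tau/4}$ for heavy ball, and it is $\lesssim\tau^{-1/2}e^{-\varepsilon\tau/4}$ for Nesterov momentum. The left side of (4) is thus $\lesssim\varepsilon^{-1}\|y\|^p$ and $\lesssim\varepsilon^{p/2-1}\|y\|^p$, respectively. By the choice of $\varepsilon$, (4) holds in both cases. Proposition 4 gives $1/r\asymp\kappa\varepsilon\asymp\sqrt\kappa+\kappa b^{-\nu}$.

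**Lower bounds.** Suppose that the method has rate $r$. Since $t=(1-z_1)(1-z_2)$, the choice $\lambda=L$ gives $\eta L\le4$. The choice $\lambda=\mu$ gives
$$r^2\le\eta\mu,\qquad r\varepsilon/2\le r\max_i|1-z_i|\le\eta\mu,\qquad r\le1-z_1z_2\le\varepsilon+\eta\mu.\tag{16}$$
The first inequality yields $1/r\ge\sqrt\kappa/2$. It remains to prove that $r\lesssim b^\nu/\kappa$. By the second inequality, it suffices to show that $\eta L/\varepsilon\lesssim b^\nu$. We may therefore assume that $\varepsilon<\eta L/64\le1/16$. We may also assume that $\kappa\ge64$, since $r\le1$.

We claim that
$$t^{p/2}\lesssim b^{p-1}\gamma\qquad\text{whenever }\lambda\in[\mu,L/2]\text{ and }\varepsilon^2\le t\le1/16.\tag{17}$$
Let $I=\operatorname{Im}z_1\le1$, and note that $\gamma\le1/2$. If $\gamma>I$, then $I^p\le\gamma$. If $\gamma\le I$, put $z=z_1/|z_1|^2$. Then $|z-z_1|\le2\gamma$, $|z-z_2|\le4I$ and $\log|z|\ge\gamma/2$. Therefore
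$$|1-\widehat T_\lambda(z)|=\frac{|z-1|\,|z-\beta|}{|z-z_1|\,|z-z_2|}\ge\frac I{8\gamma}.$$
By (6), $I/\gamma\lesssim(b/\gamma)^{1-1/p}$. In both cases $I^p\lesssim b^{p-1}\gamma$, and (15) proves the claim.

For heavy ball, apply (17) with $\lambda=L/64$. This gives $\eta L\lesssim t^{p/2}\lesssim b^{p-1}\varepsilon$, as required.

For Nesterov momentum, let $\lambda=\varepsilon/\eta\le L/64$. If $\lambda<\mu$, the last inequality in (16) gives $r\le2\eta\mu\le8/\kappa$. Otherwise (17) gives $\varepsilon^{p/2}\lesssim b^{p-1}\varepsilon$, so that $\eta L/\varepsilon\le4/\varepsilon\lesssim b^\nu$. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Proposition 4

We bound the $p$-th moment of the convolution in (2). Dang et al. (2025) use an estimate of this kind for momentum with additive stable noise. Here the noise depends on the iterate, so the estimate must be closed by a feedback argument.

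For vectors $x$ and $y$,
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+6\|y\|^p.$$
This follows from the concavity of $t\mapsto t^{p/2}$ when $\|y\|\le\|x\|$, and from the triangle inequality otherwise. For martingale differences $\delta_j$ and a deterministic $x$, it gives the following form of the inequality of von Bahr and Esseen (1965):
$$\mathbb E\Big\|x+\sum_j\delta_j\Big\|^p\le\|x\|^p+6\sum_j\mathbb E\|\delta_j\|^p.\tag{18}$$

Let $u_k=H^{1/2}w_k$ and $e_k=H^{-1/2}(\widehat H_k-H)w_k$. Their $p$-th moments are finite by induction. Applying (18) within a batch, conditionally on the past, Condition H2 gives
$$\mathbb E\|e_k\|^p\le6\sigma^pB^{1-p}\,\mathbb E\|u_k\|^p=6b^{1-p}\,\mathbb E\|u_k\|^p.$$
Applying (18) to (2) gives
$$\mathbb E\|u_k\|^p\le\|S_H(k)u_0\|^p+6\sum_{j<k}\mathbb E\|T_H(k-j)e_j\|^p.$$
Multiply by $\rho^{-pk}$ and sum over $k\le K$. By (4), the last term contributes at most half of the left side. Letting $K\to\infty$, we obtain
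$$\sum_{k\ge0}\rho^{-pk}\,\mathbb E\|u_k\|^p\le2\sum_{k\ge0}\rho^{-pk}\|S_H(k)u_0\|^p.$$

By (4), $T_\lambda$ is summable. Its sum is $\widehat T_\lambda(1)=1$, because $G$ has a pole at $1$. Hence $S_H(k)=\sum_{j\ge1}T_H(k+j)$. By Minkowski's inequality and (4), the right side above is at most $b^{p-1}(1-\rho)^{-p}\|u_0\|^p$. This proves (3). It also shows that $\sum_k\rho^{-pk}\|u_k\|^p$ is almost surely finite, so the method has rate $1-\rho$. ∎

### C.2 Proof of Proposition 5

We use the notation of Section A.1. Fix $\lambda\in[\mu,L/2]$ and write $T=T_\lambda$. Since $T$ decays geometrically, the quantity $\tau^{1/p}|T(\tau)|$ attains its maximum $\mathcal M$ at some $\tau_0$. Put $h=|T(\tau_0)|$. Suppose, for a contradiction, that
$$\mathcal M>e^{310n^3}b^{1-1/p}.\tag{19}$$
We construct an admissible distribution on which the method does not converge almost surely.

**Step 1: $\tau_0$ is large.** By (7), the absolute values of the coefficients of $P_L$, and those of $P_\mu$, sum to at most $2^n$. We have $\lambda N=\frac\lambda{L-\mu}(P_L-P_\mu)$ and $\lambda\le L-\mu$. The coefficient of $z^{-n-k}$ in $1/P_\lambda$ is at most $(k+1)^{n-1}$ in absolute value. Hence $|T(\tau)|\le2^{n+1}\tau^{n-1}$, and $\mathcal M\le2^{n+1}\tau_0^n$. By (19), $\tau_0\ge16n^2$. Therefore
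$$\ell_0:=\lfloor\tau_0/(4n)\rfloor\ge\max\{4n,\ \tau_0/(8n)\}.$$

**Step 2: many lags have a large response.** Fix $k\ge0$ and an integer $\ell\in[\ell_0,2\ell_0)$. Put $J=4^kn$ and $\Gamma=4(2J+4n)^n$, and consider
$$f(j)=\Gamma^j\,T(\tau_0+j\ell),\qquad-n\le j\le J+n-1.$$
Since $\widehat T_\lambda$ has degree $n$, $T(\tau)$ is a fixed linear functional of $A^{\tau-1}$ for some $n\times n$ matrix $A$. By the Cayley–Hamilton theorem for $\Gamma A^\ell$, the sequence $f$ satisfies a monic linear recurrence of order $n$.

For $j<0$, we have $\tau_0+j\ell\ge\tau_0/2$. The maximality of $\tau_0$ then gives $|f(j)|\le2h/\Gamma$. On the other hand, $|f(0)|=h$. By Lemma 7, one of the first $n$ or last $n$ values of $|f|$ is at least $4h/\Gamma$, and it must be one of the last $n$. Since $\log\Gamma\le4nJ$, there is thus some $j\in[J,J+n)$ with
$$|T(\tau_0+j\ell)|\ge h\,\Gamma^{-2J}\ge h\exp(-8n^316^k).$$

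By the pigeonhole principle, a single $j$ works for at least $\ell_0/n$ values of $\ell$. We obtain a set of lags $\mathcal G_k\subset\tau_0+[4^kn\ell_0,\,4^{k+1}n\ell_0)$ such that
$$|\mathcal G_k|\ge\ell_0/n,\qquad\max\mathcal G_k\le2\cdot4^k\tau_0,\qquad|T|\ge h\exp(-8n^316^k)\ \text{ on }\mathcal G_k.\tag{20}$$
These sets lie in disjoint, increasing intervals. Let $\mathcal G$ be their union.

**Step 3: the distribution.** Let $d=1$, $q=4n/(B\ell_0)\le1$ and $R=e^{305n^3}/h$. Take
$$x^2=\lambda(1+BR\,ZU),$$
where $Z$ is Bernoulli$(q)$ and $U$ is uniform on $[0,1]$, independently of $Z$.

We have $Bq\le32n^2/\tau_0$ and $\tau_0h\ge\mathcal M$. So (19) gives $BRq\le1$. Hence $H=\mathbb E[x^2]\in[\lambda,2\lambda]$, and Condition H1 holds. Again by (19),
$$\mathbb E|x^2/H-1|^p\le(2BR)^pq\le B^{p-1}\,\frac{32n^2\,(2e^{305n^3})^p}{\mathcal M^p}\le(B/b)^{p-1}=\sigma^p.$$
Thus Condition H2 holds as well.

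**Step 4: a chain of large samples.** Let $Z_{j,i}$ and $U_{j,i}$ be the variables of sample $i$ at time $j$. Call $j$ a *kick* if $Z_{j,i}=1$ for some $i$. We work on the event that $t_0=0$ is a kick, which has positive probability. Let $t_{l+1}$ be the first kick in $t_l+\mathcal G$.

Each $t_l$ is a stopping time, so the lags $t_{l+1}-t_l$ are independent and identically distributed. By (20), the set $t_l+\mathcal G_k$ contains no kick with probability at most $(1-q)^{B\ell_0/n}\le e^{-4}<1/32$. Hence a lag belongs to $\mathcal G_k$ with probability at most $32^{-k}$. It follows from (20) that
$$\mathbb E[t_1]\le3\tau_0,\qquad\mathbb E\log|T(t_1)|\ge\log h-16n^3.$$

Let $N_l$ be the number of pairs $(j,i)$ with $j<t_l$ and $Z_{j,i}=1$. By the strong law of large numbers, almost surely $t_l/l$ is bounded and
$$\lim_l\frac{N_l}l=Bq\,\mathbb E[t_1]\le96n^2,\qquad\lim_l\frac1l\sum_{i=0}^{l-1}\log\big(R\,|T(t_{i+1}-t_i)|\big)\ge289n^3.\tag{21}$$

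**Step 5: the chain cannot be cancelled.** Take $w_0=1$ and condition on all the $Z_{j,i}$. Identity (2), with $\lambda$ in place of $H$, reads
$$w_k=S_\lambda(k)-R\sum_{j<k}T(k-j)\Big(\sum_iZ_{j,i}U_{j,i}\Big)w_j.$$
Thus $w_{t_l}$ is a polynomial in $N_l$ independent uniform variables, and it is affine in each of them. Choose one of these variables at each of the times $t_0,\dots,t_{l-1}$. Their product arises from exactly one term in the expansion, and its coefficient is $(-R)^l\prod_{i<l}T(t_{i+1}-t_i)$. By Lemma 8 and (21),
$$\liminf_l\frac1l\,\mathbb E\big[\log|w_{t_l}|\ \big|\ Z\big]\ge289n^3-288n^2>0.$$

On the other hand, the features are bounded, so $|w_k|\le C^{k+1}$ for a deterministic constant $C$. Given $Z$, the variables $l^{-1}\log|w_{t_l}|$ are therefore uniformly bounded above. Since the method has a positive rate, their limit superior is almost surely at most $0$. The reverse Fatou lemma now contradicts the last display. This proves (5).

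Finally, (6) follows from (5), the identity $2(1-1/p)=1-\chi$, and the bound
$$\sum_{\tau\ge1}\tau^{-1/p}|z|^{-\tau}\le\int_0^\infty v^{-1/p}|z|^{-v}\,dv\lesssim(\log|z|)^{-(1-1/p)}.\qquad∎$$

### C.3 Technical lemmas

The first lemma is an elementary two-sided relative of the power-sum inequalities of Turán (1984).

**Lemma 7.** *Let $K\ge n\ge1$, and let $f(0),\dots,f(K)\in\mathbb C$ satisfy a monic linear recurrence of order $n$ with constant coefficients. If the first $n$ and the last $n$ values have modulus at most $A$, then $\max_k|f(k)|\le(2K+2)^nA$.*

**Proof.** Let $z$ be a characteristic root of the recurrence. For $0\le k<K$, put
$$g(k)=\frac{f(k+1)-zf(k)}{\max\{1,|z|\}}.$$
If $n=1$, then $g=0$. Otherwise $g$ satisfies a recurrence of order $n-1$, and its first and last $n-1$ values have modulus at most $2A$. By induction on $n$, $\max|g|\le2A(2K)^{n-1}$.

If $|z|\le1$, then $|f(k+1)|\le|f(k)|+|g(k)|$. If $|z|>1$, then $|f(k)|\le|f(k+1)|+|g(k)|$. Summing from the appropriate end gives $\max|f|\le A+(2K)^nA\le(2K+2)^nA$. ∎

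The second lemma is a real version of the coefficient inequality of Mahler (1962). Bounding a Lyapunov exponent from below through a single coefficient is in the spirit of Herman (1983).

**Lemma 8.** *Let $P$ be a real polynomial in $K$ independent uniform variables on $[0,1]$, affine in each variable. Then $\mathbb E\log|P|\ge\log|c|-3K$ for every coefficient $c$ of $P$.*

**Proof.** We first show that, for real $\alpha_0$ and $\alpha_1$,
$$\mathbb E\log|\alpha_0+\alpha_1U|\ge\log\max\{|\alpha_0|,|\alpha_1|\}-3.$$
If $|\alpha_0|>2|\alpha_1|$, then $|\alpha_0+\alpha_1U|\ge|\alpha_0|/2$. Otherwise we use $\min_v\mathbb E\log|U-v|=-1-\log2$, together with $1+2\log2<3$.

Now write $P=P_0+U_KP_1$, where $P_0$ and $P_1$ do not depend on $U_K$. Integrating in $U_K$ first gives
$$\mathbb E\log|P|\ge\max\{\mathbb E\log|P_0|,\ \mathbb E\log|P_1|\}-3.$$
Every coefficient of $P$ is a coefficient of $P_0$ or of $P_1$, so induction on $K$ completes the proof. ∎
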